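# The Price of Entanglement: A Sharp Two-Thirds Law for the Compositional Contrast

Claude

*Autonomous unpublished manuscript*

## Abstract

Brady et al. (2023) proved that an auto-encoder recovers the objects in a scene if its reconstruction error and its compositional contrast are both exactly zero. We determine how much error this guarantee can tolerate. For a smooth invertible encoder, we compute the smallest loss $\mathcal L_{\rm rec}+\lambda\mathcal L_{\rm comp}$ attainable by a decoder of curvature at most $B$. Throughout the range $B^{-2}\ll\lambda\ll B$, it is $(\lambda/4B)^{2/3}$ times an explicit measure of entanglement, which vanishes precisely when the encoder identifies the objects. The constant is asymptotically exact when each pixel is shared by at most two slots. It is correct up to an absolute factor for any number and dimension of slots. Consequently, a loss of $o((\lambda/B)^{2/3})$ forces identification in the limit, and this tolerance is optimal. No locally bounded Jacobian penalty that vanishes on compositional matrices improves its order.

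## 1 Introduction

Object-centric learning aims to describe a scene by separate latent *slots*, one for each object. Identifiability theory asks when an unsupervised objective forces such a description. Brady et al. (2023) gave the first answer for objects. They assume that each pixel depends on at most one slot and that no object splits into independent parts. They then penalize decoders in which a pixel reacts to several slots, and prove that every exact zero of the penalized reconstruction loss identifies the objects.

Training does not produce exact zeros. The strength of the guarantee therefore depends on how much loss a *wrong* encoder must incur. This is not the contrast of that encoder's exact inverse. A decoder can give up a little reconstruction accuracy and replace each pixel by a fine staircase, which reacts to one slot at a time but switches rapidly between slots. It then pays contrast only at the corners of the staircase. We show that this strategy is optimal and compute its cost.

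**Structure and Main Contributions.** In §2 we recall the model and define the *entanglement* of an encoder. In §3 we give our main result (Thm. 1): a lower bound on the loss of every decoder of bounded curvature, and a matching construction. From it we derive the optimal tolerance for slot identifiability (Cor. 1) and a sharp trade-off between reconstruction error, contrast and curvature (Cor. 2). We also show that changing the contrast function does not help (Thm. 2). We review earlier work in §4 and give an example in §5. Complete proofs are in Appx. A.

**Notation.** There are $K\ge2$ slots of dimension $M\ge1$, and $N$ pixels. We set $d=KM$ and write $\boldsymbol\xi_k\in\mathbb R^M$ for the $k$th slot of $\boldsymbol\xi\in\mathbb R^d$. The Euclidean norm is $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and $t_\pm=\max(\pm t,0)$.

## 2 Generative Model and Objective

Scenes are $\mathbf x=\mathbf f(\mathbf z)$, where $\mathbf z$ has a continuous positive density on $\mathcal Z=\mathbb R^d$ and $\mathbf f$ is a $C^2$ diffeomorphism onto $\mathcal X\subseteq\mathbb R^N$.

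### 2.1 Slots and Exact Identifiability

Following Brady et al. (2023), let $I_k(\mathbf z)$ be the set of pixels $n$ with $\partial f_n/\partial\mathbf z_k\ne\mathbf 0$ at $\mathbf z$. We assume that $\mathbf f$ is *compositional*: at every $\mathbf z$ these sets are disjoint. We also assume that it is *irreducible*: every partition of any $I_k(\mathbf z)$ into nonempty sets $S_1,S_2$ satisfies
$$\operatorname{rank}\mathbf J\mathbf f_{S_1\cup S_2}(\mathbf z)<\operatorname{rank}\mathbf J\mathbf f_{S_1}(\mathbf z)+\operatorname{rank}\mathbf J\mathbf f_{S_2}(\mathbf z).$$

**Definition 1 (Encoders).** An *encoder* is a map $\hat{\mathbf g}:\mathcal X\to\mathcal Z$ for which $\mathbf h=\hat{\mathbf g}\circ\mathbf f$ is a $C^2$ diffeomorphism of $\mathcal Z$. Its *code* is $\mathbf y=\hat{\mathbf g}(\mathbf x)$, and its *exact decoder* is $\boldsymbol\phi=\hat{\mathbf g}^{-1}$. It is *regular* if $\boldsymbol\phi$ has bounded first and second derivatives. We write $\hat{\mathbf g}_i\to\hat{\mathbf g}$ if $\mathbf h_i^{-1}\to\mathbf h^{-1}$ in $C^2$ on compact sets.

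An encoder *slot-identifies* $\mathbf z$ if, after a permutation of the slots, each $\mathbf y_k$ is a diffeomorphic function of $\mathbf z_k$ alone.

A *decoder* is a locally Lipschitz map $\hat{\mathbf f}:\mathcal Z\to\mathbb R^N$. Like a trained network, it need not take values in $\mathcal X$. The two terms of the objective of Brady et al. are
$$\mathcal L_{\rm rec}=\mathbb E\|\hat{\mathbf f}(\mathbf y)-\boldsymbol\phi(\mathbf y)\|^2,\qquad
\mathcal L_{\rm comp}=\mathbb E\sum_{n=1}^N c\big(\nabla\hat f_n(\mathbf y)\big),\qquad
c(\boldsymbol\xi)=\sum_{k<j}\|\boldsymbol\xi_k\|\|\boldsymbol\xi_j\|.$$
Their Thm. 1 states that a diffeomorphism $\mathcal X\to\mathcal Z$ with compositional inverse slot-identifies $\mathbf z$. Their Thm. 2 draws the same conclusion for a differentiable auto-encoder with $\mathcal L_{\rm rec}+\lambda\mathcal L_{\rm comp}=0$, where $\lambda>0$.

### 2.2 Curvature and Entanglement

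A Lipschitz bound on the decoder cannot make the latter theorem robust. Suppose that $\phi_n$ is $L$-Lipschitz for the sup norm and that $\mathbb E\|\mathbf y\|^2<\infty$. For a dense sequence $(\mathbf o_i)$, the functions
$$\min_{i\le m}\big(\phi_n(\mathbf o_i)+L\|\mathbf y-\mathbf o_i\|_\infty\big)$$
of McShane (1934) decrease to $\phi_n$, and hence converge to it in mean square. Almost everywhere their gradient has a single nonzero coordinate, so their contrast is zero. What must be limited is how sharply a decoder can bend.

**Definition 2 (Best loss).** If $\hat{\mathbf f}$ has a Lipschitz Jacobian, its *curvature* is $\operatorname{curv}(\hat{\mathbf f})=\max_n\operatorname{ess\,sup}\|\nabla^2\hat f_n\|_*$. Otherwise its curvature is infinite. We set
$$V_{\lambda,B}(\hat{\mathbf g})=\inf\big\{\mathcal L_{\rm rec}+\lambda\mathcal L_{\rm comp}:\operatorname{curv}(\hat{\mathbf f})\le B\big\}.$$

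The following quantity turns out to govern $V_{\lambda,B}$.

**Definition 3 (Entanglement).** The *entanglement* of an encoder is
$$\mathcal E(\hat{\mathbf g})=\mathbb E\sum_{n=1}^N W\big(\nabla\phi_n(\mathbf y)\big),\qquad
W(\boldsymbol\xi)=\Bigg(\sum_{k=1}^K\|\boldsymbol\xi_k\|\Big(\sum_{j\ne k}\|\boldsymbol\xi_j\|\Big)^{1/3}\Bigg)^2 .$$

The function $W$ is continuous and vanishes exactly when at most one slot of $\boldsymbol\xi$ is nonzero. Since $\mathbf y$ has a positive density, $\mathcal E(\hat{\mathbf g})=0$ if and only if $\boldsymbol\phi$ is compositional. Using Thm. 1 of Brady et al. in one direction and the chain rule in the other, we obtain
$$\mathcal E(\hat{\mathbf g})=0\iff\hat{\mathbf g}\text{ slot-identifies }\mathbf z.\tag{1}$$

## 3 Theory: The Two-Thirds Law

Limits involving $\lambda$ and $B$ are taken along an arbitrary sequence of positive pairs $(\lambda_i,B_i)$ with
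$$\lambda/B\to0,\qquad\lambda B^2\to\infty.\tag{2}$$
The basic case is fixed $\lambda$ and $B\to\infty$.

**Theorem 1.** *Assume (2), and let $\varepsilon=(\lambda/4B)^{1/3}$.*

*(i) For any encoders $\hat{\mathbf g}_i\to\hat{\mathbf g}$,*
$$\liminf\ \varepsilon^{-2}\,V_{\lambda,B}(\hat{\mathbf g}_i)\ \ge\ \mathcal E(\hat{\mathbf g}).$$

*(ii) For any regular encoder,*
$$\limsup\ \varepsilon^{-2}\,V_{\lambda,B}(\hat{\mathbf g})\ \le\ 48\,\mathcal E(\hat{\mathbf g}).$$

*(iii) Suppose that $\hat{\mathbf g}$ is regular and that every $\nabla\phi_n(\mathbf y)$ has at most two nonzero slots, which is automatic if $K=2$. Then*
$$V_{\lambda,B}(\hat{\mathbf g})=\Big(\frac{\lambda}{4B}\Big)^{2/3}\big(\mathcal E(\hat{\mathbf g})+o(1)\big).$$

The law fails on both sides of the range (2). If $\lambda B^2\to0$ and $B\ge\operatorname{curv}(\boldsymbol\phi)$, the exact decoder of a regular encoder has loss $O(\lambda)=o(\varepsilon^2)$. If $\lambda/B\to\infty$ and $\mathbb E\|\mathbf x\|^2<\infty$, a constant decoder has loss $o(\varepsilon^2)$.

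**Proof Sketch.** A staircase with steps of size $A$ has squared error of order $A^2$. Its rounded corners fill a fraction of order $1/(AB)$ of the space. Balancing $A^2$ against $\lambda/(AB)$ gives the exponent. For many slots, we nest staircases along a binary tree whose levels have geometrically decreasing cost. This makes the constant independent of $K$.

The lower bound must cover decoders of any shape. We build a vector field from the decoder's gradient and its reconstruction residual. Up to lower-order terms, the loss density is at least $\varepsilon^2W$ plus the divergence of this field. The divergence disappears on integration by parts.

**Implications for Object-Centric Learning.** Thm. 1 gives a robust version of the guarantee of Brady et al. and shows that its tolerance cannot be enlarged.

**Corollary 1.** *Assume (2).*

*(a) If $\hat{\mathbf g}_i\to\hat{\mathbf g}$ and $V_{\lambda,B}(\hat{\mathbf g}_i)=o((\lambda/B)^{2/3})$, then $\hat{\mathbf g}$ slot-identifies $\mathbf z$.*

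*(b) Let $\mathbf f$ have bounded first and second derivatives. For every $\gamma>0$, there is a fixed regular encoder that does not slot-identify $\mathbf z$ and eventually satisfies $V_{\lambda,B}\le\gamma(\lambda/B)^{2/3}$.*

The weight $\lambda$ can also be eliminated. The resulting inequality says how much curvature is needed to hide a given amount of entanglement.

**Corollary 2.** *Fix an encoder with $0<\mathcal E(\hat{\mathbf g})<\infty$. Every sequence of decoders of finite curvature with $\mathcal L_{\rm rec}\to0$ and $\mathcal L_{\rm comp}\to0$ satisfies*
$$\liminf\ \mathcal L_{\rm rec}\cdot\mathcal L_{\rm comp}^2\cdot\operatorname{curv}(\hat{\mathbf f})^2\ \ge\ \frac{\mathcal E(\hat{\mathbf g})^3}{108}.$$
*In the setting of Thm. 1(iii), some such sequence attains equality.*

**Other Contrast Functions.** One might try to strengthen the objective by normalizing the contrast, taking a root of it, or counting shared pixels. None of these changes can raise the order of the gap.

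**Theorem 2.** *Let $P:\mathbb R^{N\times d}\to[0,\infty)$ be Borel and bounded on bounded sets. Suppose that $P$ vanishes on all matrices in which every row has at most one nonzero slot. Under (2), every regular encoder has decoders with curvature at most $B$, uniformly bounded Lipschitz constants, and*
$$\mathcal L_{\rm rec}+\lambda\,\mathbb E\,P\big(\mathbf J\hat{\mathbf f}(\mathbf y)\big)=O\big((\lambda/B)^{2/3}\big).$$

## 4 Related Work

**Identifiability of Slots.** The theory of Brady et al. (2023) has been extended to additive decoders (Lachapelle et al., 2023), compositional generalization (Wiedemer et al., 2024), and higher-order interactions (Brady et al., 2025). Matthes et al. (2025) unify several of these criteria, allow non-invertible generators, and examine the compositional contrast as a surrogate loss. These identifiability theorems assume exact reconstruction and exact constraints. Approximate identifiability has been studied in other settings, including nearly isometric mixing (Buchholz & Schölkopf, 2024) and agreement between retrained models (Nelson et al., 2026). We know of no earlier quantitative bound for the compositional objective.

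**Rigidity of Product Structure.** The closest mathematical work is that of Goldman & Merlet (2021). They show that $C^1$ solutions of $\|\nabla_1u\|\|\nabla_2u\|=0$ on a product domain depend on only one factor. They note that Lipschitz solutions can instead approximate arbitrary functions, so the qualitative observation opening §2.2 is not new. Their quantitative estimates concern finite-difference energies.

Kleiner et al. (2026) study maps whose differential preserves or swaps two factors. For factors of dimension at least two, they prove rigidity, and also stability along sequences when the determinant is controlled from below. In dimension one, they construct bi-Lipschitz counterexamples. Their folding example is the symmetric form of our staircase. Our question, the optimal cost of approximating a given function under a curvature bound, differs from those of both papers.

**Microstructure and Calibrations.** The exponent $2/3$ is familiar from the competition between bulk and interfacial energy. Müller (1993) solved a one-dimensional model, and Kohn & Müller (1994) proved a two-dimensional scaling law. Bounding an energy by the divergence of a nonlinear function of the gradient is the method of Jin & Kohn (2000). Calibrations have also recently been applied to lamellar patterns (arXiv:2612.39434). We borrow this general method. The particular calibration, the density $W$, and the dimension-free construction are new to our knowledge.

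## 5 Worked Example

Let $K=2$ and let $\mathbf z$ be standard Gaussian. Let each pixel equal $\langle\mathbf w_n,\mathbf z_1\rangle$ or $\langle\mathbf w_n,\mathbf z_2\rangle$. This generator is irreducible if each object has more than $M$ pixels and its vectors $\mathbf w_n$ are in general position. Consider the code
$$\mathbf y_1=(\mathbf z_1+\mathbf z_2)/\sqrt2,\qquad\mathbf y_2=(\mathbf z_1-\mathbf z_2)/\sqrt2 .$$
Each inferred slot explains exactly half of the variance of each object.

**Smooth Decoders.** The exact decoder has loss $\frac\lambda2\sum_n\|\mathbf w_n\|^2$. By Thm. 1(iii), the best loss at curvature $B$ is only
$$(1+o(1))\Big(\frac{\lambda}{2B}\Big)^{2/3}\sum_n\|\mathbf w_n\|^{8/3}.$$

**ReLU Decoders.** Write a pixel as $X+Y$, with $X$ linear in $\mathbf y_1$ and $Y$ linear in $\mathbf y_2$. Using repeated folding as in Telgarsky (2016), set $F_0(t)=|t|$ and $F_j=|F_{j-1}-m2^{-j}|$ for $1\le j\le m$. By induction, $F_m$ has slopes $\pm1$ and $0\le F_m(t)\le m2^{-m}+(|t|-m)_+$.

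The function $X+Y+F_m(X-Y)$ has gradient $2\nabla X$ or $2\nabla Y$ almost everywhere. Thus $O(m)$ ReLU units per pixel give this encoder zero contrast and reconstruction error $O(m^24^{-m})$.

## 6 Discussion

**Limitations of Theory.** Our results are asymptotic. They concern the best decoder, and do not say whether gradient descent finds it. For pixels shared by three or more slots, we determine the constant only within a factor of 48. Cor. 1(a) assumes that the encoders converge. Some control of this kind is needed, since rescaling the code already shrinks the contrast, as Brady et al. point out.

**Extensions of Theory.** Thm. 2 indicates what a stronger objective would have to use. The staircases are not additive across slots, and their Jacobians do not approximate that of the exact decoder. Additive architectures, penalties on the derivative of the reconstruction residual, and finite-difference contrasts all lie outside its scope.

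**Concluding Remarks.** Small reconstruction error and small compositional contrast certify object-centric structure only relative to the curvature of the decoder. The scale against which the loss should be read is $(\lambda/B)^{2/3}$.

## A Proofs

**Notation.** Both the loss and the curvature constraint separate over pixels. We write $\psi$ for one pixel of the exact decoder and $u$ for the corresponding pixel of $\hat{\mathbf f}$. In terms of $\varepsilon$, the assumptions read
$$\lambda=4\varepsilon^3B,\qquad\varepsilon\to0,\qquad\varepsilon B\to\infty.$$
We write $\operatorname{clip}(v,T)$ for the point of $[-T,T]$ nearest to $v$.

### A.1 The Lower Bound

We first construct the calibration. For $0<\tau\le T$, let
$$m(t)=\begin{cases}0,&t\le0,\\ t^2,&0\le t\le\tau,\\ 2\tau t-\tau^2,&t\ge\tau.\end{cases}$$
For $|w|\le T$, with subscripts denoting partial derivatives, put
$$H(w,t)=\int_0^w\big(m(t)-s^2\big)_+\,ds-w\,m(-t-T),\qquad J(w,t)=H_w(w,t)-2\tau t.$$

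**Lemma 1 (Calibration).** *The function $H$ is $C^1$ and has the following properties.*

*(a) $|H_w|\le2\tau|t|$, $\ |H_t|\le2T|t|$, and $|H-2\tau tw|\le3T^3$.*

*(b) If $w,t$ are Lipschitz functions on a cube, then so is $H_t(w,t)$. In any direction $\mathbf e$, almost everywhere,*
$$|\partial_{\mathbf e}[H_t(w,t)]|\le4|t||\partial_{\mathbf e}t|+2\min(|t|,\tau)|\partial_{\mathbf e}w|.$$

*(c) For any nonempty finite list $(t_k)$,*
$$\sum_kJ(w,t_k)\ge-\tau^2-w^2-2\tau\Big(2\sum_{k<j}|t_kt_j|\Big)^{1/2}.$$
*In particular, $J(w,t)\ge-\tau^2-w^2$.*

*Proof.* We have $2\tau t_+-\tau^2\le m(t)\le2\tau t_+$ and $m'(t)=2\min(t_+,\tau)$. Moreover, $\sqrt m$ is 1-Lipschitz and at most $t_+$. Differentiation gives the continuous functions
$$H_w=(m(t)-w^2)_+-m(-t-T),\qquad H_t=m'(t)\operatorname{clip}\big(w,\sqrt{m(t)}\big)+m'(-t-T)\,w.$$
In each formula, the first term vanishes unless $t>0$, and the second vanishes unless $t<-T$.

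(a) The first two bounds follow from these formulas. For $t\ge0$ we have $|J|\le\tau^2+w^2$, and for $t<0$ we have $|J|\le\tau^2+2\tau T$. So $|J|\le3T^2$, and integrating in $w$ gives the third bound.

(b) The function $m'$ is 2-Lipschitz, and clip is 1-Lipschitz in each argument. On $\{t>0\}$, the product rule therefore gives the bound
$$2t|\partial_{\mathbf e}t|+2\min(t,\tau)\big(|\partial_{\mathbf e}w|+|\partial_{\mathbf e}t|\big).$$
On $\{t<-T\}$, it gives $2T|\partial_{\mathbf e}t|+2\min(|t|,\tau)|\partial_{\mathbf e}w|$. On the remaining set $H_t(w,t)=0$, so its derivative vanishes almost everywhere there.

(c) We have
$$w^2+\sum_k(m(t_k)-w^2)_+\ge\max_km(t_k)\ge2\tau\max_k(t_k)_+-\tau^2,$$
and $m(-t_k-T)\le2\tau(t_k)_-$. Hence $\sum_kJ(w,t_k)\ge-\tau^2-w^2-2\tau R$, where $R=\sum_k(t_k)_+-\max_k(t_k)_+$. Since $R\le\sum_{j\ne k}(t_j)_+$ for every $k$,
$$R^2\le\sum_k(t_k)_+R\le2\sum_{k<j}|t_kt_j|.\qquad\square$$

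We now apply the calibration on a cube where the target is nearly affine.

**Proposition 1 (Local lower bound).** *Fix an open cube $Q$, a number $0<\eta<1/K$, and a set of at least two slots, over which $k$ and $j$ range. For each $k$, fix a unit vector $\mathbf e_k$ in slot $k$ and a number $a_k>0$. Put $b_k=\sum_{j\ne k}a_j$.*

*Let $u$ and $\psi$ vary along the sequence, with $\operatorname{curv}(u)\le B$. Suppose that on $Q$ the functions $\psi$ are $C^2$, have uniformly bounded second derivatives, and satisfy $a_k\le\partial_{\mathbf e_k}\psi\le(1+\eta)a_k$. Then*
$$\liminf\ \varepsilon^{-2}\int_Q\big[(u-\psi)^2+\lambda c(\nabla u)\big]\ \ge\ \frac{1-K\eta}{1+K\eta}\,|Q|\Big(\sum_ka_kb_k^{1/3}\Big)^2 .$$

*Proof.* **Step 1 (Setup).** Write $v=u-\psi$ and $c=c(\nabla u)$. Pass to a subsequence realizing the lower limit, which we may assume finite. Then
$$\int_Qv^2=O(\varepsilon^2),\qquad\int_Qc=O\Big(\frac1{\varepsilon B}\Big)=o(1).\tag{3}$$
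Define
$$\kappa_k=\varepsilon b_k^{1/3},\quad\tau=\sum_k\kappa_ka_k,\quad T=\varepsilon^{5/6},\quad w=\operatorname{clip}(v,T),\quad G=\{|v|<T\}\cap Q.$$
Eventually $\tau\le T$. Almost everywhere $\nabla w=1_G\nabla v$, and $|Q\setminus G|\to0$ by (3). Further define
$$\bar{\mathbf e}_k=\sum_{j\ne k}\mathbf e_j,\quad p_k=\partial_{\mathbf e_k}u,\quad q_k=\partial_{\bar{\mathbf e}_k}u,\quad\alpha_k=\partial_{\mathbf e_k}\psi,\quad\beta_k=\partial_{\bar{\mathbf e}_k}\psi,\quad t_k=\kappa_kp_k .$$
Then $1\le\beta_k/b_k\le1+\eta$ and $|p_kq_k|\le c$. The $\mathbf e_k$ are orthonormal, so $\sum_k|\partial_{\mathbf e_k}p_k|\le\|\nabla^2u\|_*$. Therefore
$$\sum_k|p_kq_k|\,|\partial_{\mathbf e_k}p_k|\le Bc.\tag{4}$$

**Step 2 (One slot).** Fix $k$, drop it from the notation, and evaluate $H$ at $(w,t)$. Since $\partial_{\bar{\mathbf e}}p=\partial_{\mathbf e}q$ almost everywhere, the mixed second derivatives cancel in the identity
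$$1_G\,\beta H_w=-\partial_{\bar{\mathbf e}}H+\partial_{\mathbf e}(\kappa H_tq)+1_GH_wq-\kappa q\,\partial_{\mathbf e}H_t .$$
Multiply by a fixed $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$, and integrate. We estimate the four terms on the right using Lemma 1 and (3).

The first term gives
$$\int H\,\partial_{\bar{\mathbf e}}\chi=2\tau\kappa\int pw\,\partial_{\bar{\mathbf e}}\chi+O(T^3).$$
Here $pw=\partial_{\mathbf e}[\Psi(v)]+\alpha w$, where $\Psi(v)=\int_0^v\operatorname{clip}(s,T)\,ds$ lies in $[0,v^2/2]$. One more integration by parts shows that $\int pw\,\partial_{\bar{\mathbf e}}\chi=O(\varepsilon)$. So the first term contributes $O(\varepsilon^3+\varepsilon^{5/2})=o(\varepsilon^2)$.

After integration by parts, the second term contributes $O(T\kappa^2\int_Q c)=o(\varepsilon^2)$. The third contributes $O(\tau\kappa\int_Q c)=o(\varepsilon^2)$.

For the fourth, we use $|\partial_{\mathbf e}w|\le|p|+\alpha$ to get
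$$|\kappa q\,\partial_{\mathbf e}H_t|\le4\kappa^3|pq||\partial_{\mathbf e}p|+2\kappa(\tau+\kappa\alpha)|pq|.$$
The last summand has integral $o(\varepsilon^2)$. Since $\kappa^3=\varepsilon^3b$, dividing by $b$ and restoring the index gives
$$\int_G\chi\,\frac{\beta_k}{b_k}\big(2\tau t_k+J(w,t_k)\big)\le4\varepsilon^3\int\chi\,|p_kq_k||\partial_{\mathbf e_k}p_k|+o(\varepsilon^2).\tag{5}$$

**Step 3 (Summing over slots).** We have $1_Gp_k=\partial_{\mathbf e_k}w+1_G\alpha_k$. The gradient of $\chi\beta_k$ is uniformly bounded and $\int_Q|w|\to0$. Integration by parts thus gives
$$\int_G\chi\frac{\beta_k}{b_k}p_k\ge a_k\int\chi-o(1).$$
Hence the terms containing $2\tau t_k$ in (5) sum to at least $2\tau^2\int\chi-o(\varepsilon^2)$.

By Lemma 1(c), $(\beta_k/b_k)J(w,t_k)\ge J(w,t_k)-\eta(\tau^2+v^2)$. Summing and applying Lemma 1(c) again, we get
$$\sum_k\frac{\beta_k}{b_k}J(w,t_k)\ge-(1+K\eta)(\tau^2+v^2)-O(\varepsilon^2)\sqrt c .$$
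The last term has integral $o(\varepsilon^2)$ by (3). Finally, by (4), the right-hand sides of (5) sum to at most $\lambda\int\chi c+o(\varepsilon^2)$. Altogether,
$$(1-K\eta)\,\tau^2\int\chi\le(1+K\eta)\int\chi v^2+\lambda\int\chi c+o(\varepsilon^2).$$
Divide by $\varepsilon^2$, take the limit, and let $\chi$ increase to $1_Q$. $\square$

The size of the Hessian enters only through (4). If curvature is measured in the operator norm instead, then (4) holds with $2B$, and so does the lower bound.

### A.2 The Construction

The basic piece is a sawtooth with rounded corners.

**Lemma 2 (Rounded sawtooth).** *Let $0<\theta<1$ and $\omega>0$. Let $\sigma(t)$ be the average over $[t,t+\omega]$ of the indicator of $[0,\theta]+\mathbb Z$. Let $F$ be the 1-periodic primitive of $\sigma-\theta$ with mean zero. Then $0\le\sigma\le1$, $|\sigma'|\le1/\omega$, and $|F|\le\theta(1-\theta)/2$. For $t$ uniform modulo 1,*
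$$\mathbb E\sigma=\theta,\qquad\mathbb EF^2\le\frac{\theta^2(1-\theta)^2}{12},\qquad\mathbb E\,\sigma(1-\sigma)\le\frac\omega3,\qquad\mathbb P(0<\sigma<1)\le2\omega.$$

*Proof.* The function $F$ is a moving average of a triangular wave whose values are uniform on a centered interval of length $\theta(1-\theta)$. Jensen's inequality gives the bounds on $F$.

The indicator has two jumps per period, which gives the last bound. The number $2\sigma(1-\sigma)$ is the probability that the indicator differs at two independent uniform points of $[t,t+\omega]$. Averaged over $t$, the expected number of jumps between these points is $2\omega/3$. The remaining claims are immediate. $\square$

The next lemma tells us how to combine many slots.

**Lemma 3 (Splitting tree).** *Let $a_k>0$ for $k$ in a finite set $I^*$, and put $c(I)=\sum_{k<j,\ k,j\in I}a_ka_j$. There is a binary tree of successive splits of $I^*$ into singletons such that, for every $i$,*
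$$\sum_{I\text{ at depth }i}c(I)^{2/3}\le2^{-i/3}c(I^*)^{2/3}.$$

*Proof.* Let $|I|\ge2$, and assign its elements to $I_0$ or $I_1$ by independent fair coins. By concavity,
$$\mathbb E\big[c(I_0)^{2/3}+c(I_1)^{2/3}\big]\le2\big(c(I)/4\big)^{2/3}=2^{-1/3}c(I)^{2/3}.$$
Some split satisfies this bound. Both of its parts are nonempty because $c(I)>0$. Now recurse. $\square$

With these two lemmata we can treat affine targets.

**Proposition 2 (Affine targets).** *Let $\|\boldsymbol\xi\|\le\Lambda$ and $\varepsilon,B>0$. Put $\Gamma=1$ if $\boldsymbol\xi$ has at most two nonzero slots, and $\Gamma=48$ otherwise. There is a random function $U$ that always satisfies $\operatorname{curv}(U)\le B$, $\|\nabla U\|\le C$ and $|U(\mathbf y)-\langle\boldsymbol\xi,\mathbf y\rangle|\le C\varepsilon$. At every fixed $\mathbf y$,*
$$\mathbb E\big(U-\langle\boldsymbol\xi,\mathbf y\rangle\big)^2\le\frac{\varepsilon^2\Gamma W(\boldsymbol\xi)}3,\qquad\mathbb E\,c(\nabla U)\le\frac{\Gamma W(\boldsymbol\xi)}{6\varepsilon B},\qquad\mathbb P\big(c(\nabla U)>0\big)\le\frac C{\varepsilon B}.$$
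*The constant $C$ depends only on $K$ and $\Lambda$.*

*Proof.* Put $a_k=\|\boldsymbol\xi_k\|$ and discard the zero slots. If at most one remains, take $U=\langle\boldsymbol\xi,\cdot\rangle$. Otherwise use the tree of Lemma 3, and let $s=\sum_ka_k$.

**Step 1 (Parameters).** We choose weights $\pi_k$ summing to one, a number $D$, and curvature shares $\mu_i$ with $\sum_i\mu_i\le1$.

- For two slots, labeled 1 and 2, let $S=a_1^{2/3}+a_2^{2/3}$. Take $\pi_k=a_k^{2/3}/S$, $D=S^3$ and $\mu_0=1$.
- For more slots, take $\pi_k=a_k/s$, $D=2s^2$ and $\mu_i=(1-2^{-1/5})2^{-i/5}$.

Write $a_I$ and $\pi_I$ for sums over $I$. In both cases $D\le2s^2$ and $\pi_I\le(a_I/s)^{2/3}$. For an internal node $I$ at depth $i$, with children $I_0$ and $I_1$, set
$$\theta_I=\frac{\pi_{I_0}}{\pi_I},\quad Z_I=\frac{a_{I_0}a_{I_1}D}{\mu_i},\quad A_I=2\varepsilon Z_I^{1/3},\quad\ell_I=\frac{A_I\pi_I}{\pi_{I_0}\pi_{I_1}},\quad\omega_I=\frac D{\mu_iB\ell_I}.$$
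Let $\sigma_I,F_I$ be given by Lemma 2 for $\theta_I,\omega_I$, and let the $\zeta_I$ be independent and uniform on $[0,1]$. At the leaves put $X_{\{k\}}=\langle\boldsymbol\xi_k,\mathbf y_k\rangle/\pi_k$. At internal nodes put
$$t_I=\frac{X_{I_0}-X_{I_1}}{\ell_I}+\zeta_I,\qquad X_I=\theta_IX_{I_0}+(1-\theta_I)X_{I_1}+\ell_IF_I(t_I).$$
Let $U$ be the function at the root. Unrolling the recursion gives
$$U=\langle\boldsymbol\xi,\mathbf y\rangle+\sum_I\pi_I\ell_IF_I(t_I).\tag{6}$$

**Step 2 (Derivatives).** With $\Delta_I=\nabla X_{I_0}-\nabla X_{I_1}$, we have
$$\nabla X_I=\sigma_I\nabla X_{I_0}+(1-\sigma_I)\nabla X_{I_1},$$
$$\nabla^2X_I=\sigma_I\nabla^2X_{I_0}+(1-\sigma_I)\nabla^2X_{I_1}+\frac{\sigma_I'}{\ell_I}\Delta_I\Delta_I^\top .$$
Each $\nabla X_I$ is a convex combination of the leaf gradients below it. Gradients of siblings are orthogonal, so $\|\Delta_I\|^2\le D$ in both cases. The rank-one term therefore has nuclear norm at most $D/(\omega_I\ell_I)=\mu_iB$. By induction, $\operatorname{curv}(U)\le B$. Also $\|\nabla U\|\le\sqrt D$.

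**Step 3 (Expectations).** Fix $\mathbf y$. Revealing the $\zeta_I$ from the leaves upward shows that the $t_I$ are independent and uniform modulo 1. Note that $\pi_I\ell_I\theta_I(1-\theta_I)=A_I$. By Lemma 2, the sum in (6) is bounded by $\sum_IA_I/2\le C\varepsilon$, and its mean square is at most
$$\sum_I\frac{A_I^2}{12}=\frac{\varepsilon^2}3\sum_IZ_I^{2/3}.$$

Next, $\nabla U=\sum_k\gamma_k\nabla X_{\{k\}}$, where $\gamma_k$ is the product of the factors $\sigma$ or $1-\sigma$ along the path from the root to $k$. Let $k\in I_0$ and $j\in I_1$. The product along their common path lies in $[0,1]$ and has mean $\pi_I$. By independence,
$$\mathbb E\,\gamma_k\gamma_j\le\pi_I\cdot\frac{\omega_I}3\cdot\frac{\pi_k}{\pi_{I_0}}\cdot\frac{\pi_j}{\pi_{I_1}}.$$
Multiplying by $a_ka_j/(\pi_k\pi_j)$ and summing over pairs gives
$$\mathbb E\,c(\nabla U)\le\sum_I\frac{a_{I_0}a_{I_1}\omega_I\ell_I}{3A_I}=\frac1{6\varepsilon B}\sum_IZ_I^{2/3}.$$

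If every $\sigma_I$ is 0 or 1, then $c(\nabla U)=0$. We have
$$\frac{\pi_{I_0}\pi_{I_1}}{\pi_I}\le(\pi_{I_0}\pi_{I_1})^{1/2}\le\Big(\frac{a_{I_0}a_{I_1}}{s^2}\Big)^{1/3},$$
and hence $\omega_I\le(2s/\mu_i)^{2/3}/(2\varepsilon B)$. A union bound over the fewer than $K$ internal nodes gives the probability estimate.

**Step 4 (The constant).** It remains to show that $\sum_IZ_I^{2/3}\le\Gamma W(\boldsymbol\xi)$. For two slots, the sum equals $(a_1a_2)^{2/3}S^2=W(\boldsymbol\xi)$.

In general, let $b=s-\max_ka_k$. Then $c(\boldsymbol\xi)\le sb$ and $W(\boldsymbol\xi)\ge s^2b^{2/3}$, so $(s^2c(\boldsymbol\xi))^{2/3}\le W(\boldsymbol\xi)$. Since $a_{I_0}a_{I_1}\le c(I)$, Lemma 3 gives
$$\sum_IZ_I^{2/3}\le\big(2s^2c(\boldsymbol\xi)\big)^{2/3}\sum_{i\ge0}2^{-i/3}\mu_i^{-2/3}\le\frac{2^{2/3}}{(1-2^{-1/5})^{5/3}}\,W(\boldsymbol\xi)\le48\,W(\boldsymbol\xi).\qquad\square$$

For nonlinear targets we must join many such functions. Averaging them across cell boundaries would create too much contrast. Instead, we cover the boundaries by pyramids whose faces each depend on a single coordinate.

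**Proposition 3 (Nonlinear targets).** *Let $\psi:\mathbb R^d\to\mathbb R$ have bounded first and second derivatives. Put $\Gamma=1$ if $\nabla\psi$ has at most two nonzero slots everywhere, and $\Gamma=48$ otherwise. Eventually along the sequence, there is a random $u$ that always satisfies $\operatorname{curv}(u)\le B$, $\|\nabla u\|=O(1)$ and $|u-\psi|=O(\varepsilon)$. Uniformly in $\mathbf y$,*
$$\mathbb E\big[(u-\psi)^2+\lambda c(\nabla u)\big]\le\varepsilon^2\big(\Gamma W(\nabla\psi(\mathbf y))+o(1)\big),\qquad\mathbb P\big(c(\nabla u)>0\big)=O\Big(\frac1{\varepsilon B}\Big).$$

*Proof.* Constants may depend on $\psi$ and $d$, and distances are in the sup norm. Set
$$r=\varepsilon\lceil\varepsilon^{-1/4}\rceil,\qquad\eta=\max\Big(\varepsilon^{1/8},\frac1{\varepsilon B}\Big),\qquad\delta=\frac1{\eta B},\qquad B'=(1-\sqrt\eta)B.$$
Then $\eta\to0$ and $\delta\le\varepsilon$.

**Step 1 (Cells).** Tile $\mathbb R^d$ by cubes of side $r$, with a uniformly random shift. Let $\Sigma$ be the union of their boundaries. Refine the tiling into cubes of side $\varepsilon$, and let $\mathcal N$ be the set of vertices of the refinement that lie on $\Sigma$. Every point of $\Sigma$ is within $\varepsilon/2$ of $\mathcal N$.

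On the cell with center $\mathbf y_Q$, set $U(\mathbf y)=\psi(\mathbf y_Q)+U_Q(\mathbf y-\mathbf y_Q)$. Here $U_Q$ is given by Prop. 2 for $\nabla\psi(\mathbf y_Q)$, $\varepsilon$ and $B'$. On $\Sigma$, use the value from any adjacent cell. The Taylor error is $O(r^2)=O(\varepsilon^{3/2})$, so $|U-\psi|\le C_0\varepsilon$ for a constant $C_0$.

**Step 2 (Soft minima).** Let the $\nu_i$ be independent, with a fixed smooth even density supported in $[-\frac12,\frac12]$. Define the deterministic functions
$$\operatorname{smin}(t_i)=\mathbb E_\nu\min_i(t_i+\delta\nu_i),\qquad\operatorname{smax}(t_i)=-\operatorname{smin}(-t_i).$$
For a bounded number of arguments, smin is smooth and within $\delta/2$ of the minimum. Its gradient is a probability vector, and its second derivatives are $O(1/\delta)$. An argument that exceeds the minimum by more than $\delta$ can be deleted. With a single argument, smin is the identity.

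**Step 3 (Gluing).** Let $L$ be a Lipschitz constant of $\psi$, and put $C_1=C_0+2L+5$ and $C_2=C_0+C_1+3$. For $\mathbf o\in\mathcal N$, define
$$Y_{\mathbf o}(\mathbf y)=\operatorname*{smax}_{1\le j\le d,\ \pm}\Big(\psi(\mathbf o)-C_1\varepsilon\pm(L+1)(y^j-o^j)+\varepsilon\zeta_{\mathbf o,j,\pm}\Big).$$
Superscripts denote scalar coordinates, and the $\zeta_{\mathbf o,j,\pm}$ are fresh independent uniform variables on $[0,1]$. We call the $2d$ affine arguments the *faces* of $Y_{\mathbf o}$. By the choice of $L$,
$$\|\mathbf y-\mathbf o\|_\infty-(C_1+1)\varepsilon\le Y_{\mathbf o}(\mathbf y)-\psi(\mathbf y)\le(2L+1)\|\mathbf y-\mathbf o\|_\infty-(C_1-2)\varepsilon.\tag{7}$$
Let $u=\operatorname{smin}\big(U,(Y_{\mathbf o})_{\mathbf o\in\mathcal N}\big)$.

If $\|\mathbf y-\mathbf o\|_\infty\ge C_2\varepsilon$, then (7) gives $Y_{\mathbf o}\ge U+2\varepsilon$. So only $O(1)$ arguments matter near any point. If $\|\mathbf y-\mathbf o\|_\infty\le\varepsilon$, then $Y_{\mathbf o}\le U-2\varepsilon$. So $U$ can be deleted near $\Sigma$, and its jumps do not affect $u$.

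It follows that $u$ has a locally Lipschitz gradient, that $\|\nabla u\|=O(1)$, and that $|u-\psi|=O(\varepsilon)$. The chain rule gives
$$\operatorname{curv}(u)\le B'+O(1/\delta)=\big(1-\sqrt\eta+O(\eta)\big)B,$$
which is eventually at most $B$.

**Step 4 (Cost).** Fix $\mathbf y$ and condition on the shift. If $\mathbf y$ is farther than $C_2\varepsilon$ from $\Sigma$, then $u=U$ near $\mathbf y$. By Prop. 2, the expected loss at $\mathbf y$ is then at most
$$\Big(\frac{\varepsilon^2}3+\frac{\lambda}{6\varepsilon B'}\Big)\Gamma W(\nabla\psi(\mathbf y_Q))+O(\varepsilon r^2)=\varepsilon^2\big(\Gamma W(\nabla\psi(\mathbf y))+o(1)\big).$$
Here we used that $W$ is uniformly continuous on bounded sets. The probability of positive contrast is $O(1/(\varepsilon B))$.

The remaining shifts have probability $O(\varepsilon/r)=O(\varepsilon^{1/4})$. For such a shift, consider $U(\mathbf y)$ and the values at $\mathbf y$ of the $O(1)$ faces with $\|\mathbf y-\mathbf o\|_\infty\le C_2\varepsilon$. Because of the independent offsets, the probability that two of these numbers are within $2\delta$ of each other is $O(\delta/\varepsilon)$.

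If no two are that close, then $u$ agrees near $\mathbf y$ with $U$ or with one face, and faces have zero contrast. So the conditional probability of positive contrast is $O(1/(\eta\varepsilon B))$. Since $\varepsilon^{1/4}/\eta\le\varepsilon^{1/8}$, these shifts contribute $o(1/(\varepsilon B))$ to the total probability. Their contribution to the expected loss is
$$O(\varepsilon^{9/4})+\lambda\cdot o\Big(\frac1{\varepsilon B}\Big)=o(\varepsilon^2).\qquad\square$$

### A.3 The Main Results

**Proof of Theorem 1.** (i) The exact decoders of $\hat{\mathbf g}_i$ converge to $\boldsymbol\phi$ in $C^2$ on compact sets. The code densities converge locally uniformly to the continuous positive code density $\rho$ of $\hat{\mathbf g}$.

Fix a pixel $n$, a small $\eta>0$, and a point $\mathbf y_0$ of the open set $\Omega=\{W(\nabla\phi_n)>0\}$. Let $\boldsymbol\xi=\nabla\phi_n(\mathbf y_0)$. For each nonzero slot of $\boldsymbol\xi$, take $\mathbf e_k$ in the direction of $\boldsymbol\xi_k$ and $a_k=(1+\eta)^{-1/2}\|\boldsymbol\xi_k\|$. On every sufficiently small cube $Q$ centered at $\mathbf y_0$, the hypotheses of Prop. 1 hold for all large $i$.

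Now take any decoders of curvature at most $B$. By Prop. 1 and the continuity of $\rho$ and $W(\nabla\phi_n)$, the contribution of pixel $n$ and cube $Q$ to $\varepsilon^{-2}(\mathcal L_{\rm rec}+\lambda\mathcal L_{\rm comp})$ has lower limit at least
$$(1-C\eta)\int_Q\rho\,W(\nabla\phi_n)$$
once $Q$ is small enough. Here $C$ depends only on $K$. By Vitali's covering theorem, countably many disjoint such cubes cover $\Omega$ up to a null set. Sum over cubes and pixels using Fatou's lemma, and let $\eta\to0$.

(ii) and (iii). Apply Prop. 3 to each $\phi_n$ and integrate against $\rho$. By Fubini's theorem, the random decoder has expected loss at most $\varepsilon^2(\Gamma\mathcal E(\hat{\mathbf g})+o(1))$, so some realization does too. We may always take $\Gamma=48$. In case (iii) we take $\Gamma=1$, which matches (i). $\square$

**Proof of Corollary 1.** For (a), Thm. 1(i) gives $\mathcal E(\hat{\mathbf g})=0$, and (1) applies.

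For (b), let $\mathbf h$ be a rotation $\mathbf R$ by a small nonzero angle, in a plane spanned by one coordinate of slot 1 and one of slot 2. This encoder is regular and does not slot-identify $\mathbf z$. Its entanglement is $\mathbb E\sum_nW(\mathbf R\nabla f_n(\mathbf z))$, which tends to zero with the angle by dominated convergence. Fix an angle with $48\,\mathcal E<\gamma$ and apply Thm. 1(ii). $\square$

**Proof of Corollary 2.** Write $\mathcal E=\mathcal E(\hat{\mathbf g})$. Suppose that along a subsequence the product is less than $\kappa^2\mathcal E^3/108$, where $0<\kappa<1$. We can then choose positive numbers $R\ge\mathcal L_{\rm rec}$, $C\ge\mathcal L_{\rm comp}$ and $B\ge\operatorname{curv}(\hat{\mathbf f})$ such that $R,C\to0$ and $RC^2B^2=\kappa^2\mathcal E^3/108$.

Put $\varepsilon^2=3R/\mathcal E$ and $\lambda=4\varepsilon^3B$. Then $\varepsilon\to0$ and $\varepsilon B=\kappa\mathcal E/(6C)\to\infty$, so (2) holds. However,
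$$V_{\lambda,B}(\hat{\mathbf g})\le R+\lambda C=\frac{1+2\kappa}3\,\varepsilon^2\mathcal E,$$
which contradicts Thm. 1(i).

For equality, fix $\lambda$, let $B\to\infty$, and take decoders with loss $\varepsilon^2(\mathcal E+o(1))$ from Thm. 1(iii). The arithmetic–geometric mean inequality gives
$$\mathcal L_{\rm rec}(\lambda\mathcal L_{\rm comp})^2\le\tfrac4{27}\,\varepsilon^6\big(\mathcal E+o(1)\big)^3.$$
Substituting $\lambda^2=16\varepsilon^6B^2$ yields $\mathcal L_{\rm rec}\mathcal L_{\rm comp}^2B^2\le\mathcal E^3/108+o(1)$. $\square$

**Proof of Theorem 2.** Use the random decoder given by Prop. 3. Its Jacobian is uniformly bounded, and $\mathcal L_{\rm rec}=O(\varepsilon^2)$. At each $\mathbf y$, the probability that some row of the Jacobian has more than one nonzero slot is $O(1/(\varepsilon B))$. The penalty is bounded on this event and zero off it. The expected objective is therefore $O(\varepsilon^2+\lambda/(\varepsilon B))=O(\varepsilon^2)$, and some realization satisfies this bound. $\square$
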